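\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Plan}{\textsc{Plan}}

\title{Pay per Winner: The Price of Gradual Release\\ for Differentially Private Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private computation is usually run once, at one privacy level. When the level is relaxed over time, one wants instead a sequence of answers of which the first $k$ are jointly $\eps_k$-private. For the Laplace mechanism, ``noise reduction'' supplies such a sequence with no loss of accuracy. This was conjectured to be a general feature of differential privacy, and the case of the exponential mechanism has been open. We determine the price of gradual release for selecting among $d$ candidates. In units where the optimal high-probability error of one release is $(1\pm o(1))(\ln d)/\eps$, the optimal error of gradual release is $(1\pm o(1))(\log_2 d)/\eps$. The price is therefore exactly $1/\ln 2\approx1.44$, where the best previous upper bound was $4$. Our mechanism privately measures the accuracy available at each privacy level and uses the measurements to decide when to change its answer. We also settle two stricter versions of the question. Matching the accuracy of the exponential mechanism on every input costs a factor of exactly $4$, and matching its distributions costs as much as independent releases. Finally, we give a noise reduction method for report noisy max whose \emph{ex-post} privacy loss charges each distinct winner only once.
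\end{abstract}

\section{Introduction and Related Work}

Differential privacy~\cite{DMNS} measures the disclosure caused by a computation with a parameter $\eps$, and the right value of $\eps$ is often not known at the outset. An answer may turn out to be too noisy, or a recipient may come to be trusted more. The curator then has to publish a better answer without being able to withdraw the old one. In the problem of \emph{gradual release}, she is given levels $\eps_1<\dots<\eps_T$ and must produce answers $Y_1,\dots,Y_T$ so that each prefix $(Y_1,\dots,Y_k)$ is $\eps_k$-private. Ideally, $Y_k$ is as accurate as if it were her only answer.

Koufogiannis, Han and Pappas~\cite{KHP} achieved this ideal for the Laplace mechanism by correlating the noise across levels. They conjectured, informally, that lossless gradual release is intrinsic to differential privacy. Ligett, Neel, Roth, Waggoner and Wu~\cite{LNRWW} combined this noise reduction with private accuracy tests, so that the data determine the privacy level, and introduced \emph{ex-post} privacy to account for the result. Noise reduction is now also available for Gaussian noise~\cite{KHP,WWRR}, for randomized response~\cite{Pan}, and for a broad class of additive mechanisms identified by Andersson, Retschmeier, Nelson and Pagh~\cite{ARNP}. That last work leaves open the case of private selection, whose standard solutions are the exponential mechanism~\cite{MT} and report noisy max~\cite{DR}. The additive theory does not apply there, since the vector of noisy scores is far less private than its argmax. Methods for choosing among private computations~\cite{LT,GKKKMZ} do not apply either, since they keep the rejected answers secret. The best method we know of is the ``doubling'' baseline of~\cite{LNRWW,ARNP}, which loses a factor of $4$.

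In this paper we settle the question for selection among $d$ candidates, as $d\to\infty$, under three readings of ``lossless.'' Our main result concerns the usual worst-case, high-probability accuracy guarantee. We give a gradual mechanism whose error at every level is $1/\ln2+o(1)$ times that of an optimal single release (Theorem~\ref{thm:upper}), and we prove that no mechanism does better (Theorem~\ref{thm:lower}). In particular, the conjecture of~\cite{KHP} fails for selection. If the mechanism must compete with the exponential mechanism on every input, the factor $4$ is optimal among all mechanisms (Theorem~\ref{thm:four}). If each answer must have exactly the distribution of the exponential mechanism or of report noisy max, no coupling improves on the bound $\sum_k\eps_k$ from composition (Theorem~\ref{thm:exact}).

The ex-post viewpoint of~\cite{LNRWW}, applied to report noisy max with noise reduction, shows that one need only pay once for each distinct winner (Theorem~\ref{thm:expost}). Our lower bounds show that on suitable inputs the charges for distinct winners must add up. The design problem is thus to decide when to change the winner. Here, as in~\cite{LNRWW}, we let private accuracy measurements choose the privacy levels. No input is hard at all levels, because the error of the exponential mechanism, as a function of its parameter, has area at most $\ln d$. We prove a sharp scheduling lemma for curves of bounded area, and this lemma produces the constant $\ln 2$.

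Several ingredients have precedents. Scheduling runs of increasing length with no knowledge of the curve is the classical problem of contract scheduling or online bidding, where the optimal ratio is $4$~\cite{RZ,CKNY}. Adapting a sequence of temperatures to the decrease of a log-partition function is familiar from approximate counting~\cite{SVV}. Our lower bounds refine the packing method~\cite{HT}.

\section{Privacy Background and Tools}

\subsection{Differential Privacy and Gradual Release}

We use the standard model of selection, in which a mechanism sees the data only through a vector of scores $q\in\mathbb R^d$, $d\ge2$ (see, e.g.,~\cite{MS}). Two inputs are \emph{neighbors} if $\|q-q'\|_\infty\le1/2$.\footnote{This normalization removes factors of $2$. For scores of sensitivity $\Delta$, multiply all errors by $2\Delta$.} The \emph{error} of candidate $i$ is
\[
\ell(i)=\max_j q_j-q_i .
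\]
It changes by at most $1$ between neighbors.

\begin{definition}[Differential Privacy~\cite{DMNS}, Ex-Post Privacy~\cite{LNRWW}]
A mechanism $M$ is \emph{$\mathcal E$-ex-post private} if for all neighbors $q,q'$ and all outcomes $o$,
\[
\Pr[M(q)=o]\le e^{\mathcal E(o)}\Pr[M(q')=o],
\]
with densities replacing probabilities where needed. It is \emph{$\eps$-private} if this holds with $\mathcal E\equiv\eps$.
\end{definition}

\begin{definition}[Prefix Privacy~\cite{LNRWW}]
A mechanism with output $(Y_1,\dots,Y_T)$ is \emph{prefix-private} at levels $0<\eps_1<\dots<\eps_T$ if $(Y_1,\dots,Y_k)$ is $\eps_k$-private for every $k$.
\end{definition}

Under prefix privacy, any set of recipients who pool their answers is covered by the largest level among them.

\subsection{Differential Privacy Tools}

We use three standard facts~\cite{DR}. First, adding independent $\Lap(b)$ noise to the coordinates of a vector of $\ell_1$ sensitivity $\Delta$ is $(\Delta/b)$-private, and $\Pr[|\Lap(b)|>z]=e^{-z/b}$. Second, privacy is preserved by post-processing and adds under adaptive composition: if $G$ is $\eps$-private and $M_g$ is $\eps'$-private for each fixed $g$, then $(G,M_G)$ is $(\eps+\eps')$-private. Third, if $\|q-q'\|_\infty\le\delta/2$ for an integer $\delta$, the output probabilities of an $\eps$-private mechanism on $q$ and $q'$ differ by a factor of at most $e^{\eps\delta}$.

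\paragraph{The exponential mechanism.}
The mechanism $\EM_a$ outputs $i$ with probability proportional to $e^{aq_i}$, and is $a$-private~\cite{MT}. It is the case of Gumbel noise in \emph{report noisy max}, which outputs $\arg\max_i(q_i+Z_i/a)$ for i.i.d.\ $Z_i$. The other usual choices are standard Laplace noise and standard exponential noise. The latter gives the permute-and-flip mechanism~\cite{MS,Ding}. We track accuracy through the log-partition function
\[
F(a)=\ln\sum_{i=1}^d e^{-a\ell(i)},\qquad a\ge0 .
\]

\begin{lemma}\label{lem:F}
The function $F$ is nonincreasing and takes values in $[0,\ln d]$. The value $F(a)$ has sensitivity at most $a$. If $Y\sim\EM_a(q)$, $0\le a'<a$ and $z>0$, then
\[
\Pr\left[\ell(Y)>\frac{F(a')-F(a)+z}{a-a'}\right]\le e^{-z}.
\]
\end{lemma}

\begin{proof}
The errors are nonnegative, one of them is zero, and each has sensitivity $1$. This gives the first two claims. For the last, apply Markov's inequality to $\mathbb E\,e^{(a-a')\ell(Y)}=e^{F(a')-F(a)}$.
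\end{proof}

Taking $a'=0$ shows that one $\eps$-private release can have error $(1+o(1))(\ln d)/\eps$ with high probability. A standard packing argument, which is the case $m=1$ of Lemma~\ref{lem:add} below, shows that the leading constant is optimal.

\subsection{Noise Reduction for Report Noisy Max}

Exponential noise admits noise reduction~\cite{ARNP}. It is convenient to realize it by running minima, as in Algorithm~\ref{alg:nr}, where only the winners are published.

\begin{algorithm}[h]
\caption{Report Noisy Max with Noise Reduction}\label{alg:nr}
\begin{algorithmic}
\State \textbf{Input:} scores $q$, levels $0=\eps_0<\eps_1<\dots<\eps_T$
\For{$k=1,\dots,T$}
\State Draw independent exponentials $E_{1,k},\dots,E_{d,k}$ of rate $\eps_k-\eps_{k-1}$
\State Set $Z_{i,k}=\min_{j\le k}E_{i,j}$ and release $Y_k=\arg\max_i(q_i+Z_{i,k})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:expost}
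In Algorithm~\ref{alg:nr}, $Y_k$ is distributed as report noisy max with exponential noise at level $\eps_k$. Each prefix is $\mathcal E$-ex-post private for
\[
\mathcal E(y_1,\dots,y_k)=\sum_{i\in\{y_1,\dots,y_k\}}\eps_{k(i)},\qquad k(i)=\max\{j\le k:y_j=i\}.
\]
\end{theorem}

The proof adapts the usual shifting argument for report noisy max~\cite{DR} and is in the appendix. The bound never exceeds $\eps_1+\dots+\eps_k$, and it equals $\eps_k$ when the winner does not change. Prefix privacy, however, requires a bound on every outcome, so we need to control the changes.

\section{Gradual Release with Private Selection}

The doubling baseline keeps an independent sample from $\EM_{2^j}$ for each integer $j$. At level $\eps$ it shows the sample with the largest $2^j\le\eps/2$. The samples shown so far cost at most $\eps$ in total, and the current one has parameter above $\eps/4$. Its error is therefore at most $(4+o(1))(\ln d)/\eps$ with high probability. In this section we prove the following bound.

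\begin{theorem}\label{thm:upper}
For every $\gamma>0$ there are $c>0$ and $d_0$ such that the following holds for all $d\ge d_0$. For every list $0<\eps_1<\dots<\eps_T$ there is a prefix-private mechanism such that, for every $q\in\mathbb R^d$ and every $k$,
\[
\Pr\left[\ell(Y_k)>(1+\gamma)\frac{\log_2 d}{\eps_k}\right]\le d^{-c}.
\]
\end{theorem}

The constants depend on neither the number nor the range of the levels. The improvement over doubling has two sources.
\begin{enumerate}
\item The function $F$ has range $\ln d$, while noise of constant size suffices to release it on a coarse grid using a small fraction of the budget. By Lemma~\ref{lem:F}, this tells us how accurate a sample would be before we pay for it.
\item With this knowledge we choose the parameters of the samples. The amount spent depends on the measurements, and we arrange that it stays within the current level whatever they are.
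\end{enumerate}

\subsection{Scheduling Against a Known Accuracy Curve}

Suppose that a sample with parameter $a$ has error $x(a)$, and that we buy samples with parameters $a_1,a_2,\dots$ as soon as the budget permits. The $k$th sample remains our answer until the level reaches $a_1+\dots+a_{k+1}$. If we want error at most $C/t$ at each level $t$, we arrive at the following condition.

\begin{definition}
A \emph{schedule} is a finite sequence $a_1,\dots,a_r\ge0$. Write $a_0=0$ and $A_k=a_0+\dots+a_k$. The schedule is \emph{$C$-valid} for $x$ if $A_{k+1}\,x(a_k)\le C$ for $k=0,\dots,r-1$.
\end{definition}

\begin{lemma}[Scheduling]\label{lem:sched}
Let $x:[0,\infty)\to[0,\infty)$ be measurable with $\int_0^\infty x(a)\,da<C\ln2$. For every $B>0$ there is a $C$-valid schedule with entries in $[0,B]$ whose last entry is $B$.
\end{lemma}

The constant is sharp. Let $x(a)=C/(1+a)$ on $[0,1]$ and $x(a)=0$ afterwards, so that the area is $C\ln 2$. If $a_k\le1$, validity gives $a_k+a_{k+1}\le1+a_k$, and so no entry ever exceeds $1$. The proof of the lemma, given in the appendix, deforms an arbitrary obstruction into a rescaled copy of this one. It shows that an area below $C\ln2$ could only decrease along the way.

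\subsection{A Bounded Range of Levels}

Algorithm~\ref{alg:plan} applies the scheduling lemma to a private estimate of the accuracy curve. It defines an answer $Y(t)$ for each $t\in[t_0,Kt_0]$.

\begin{algorithm}[h]
\caption{Planned Release: $\Plan(q,t_0,K,\eta)$}\label{alg:plan}
\begin{algorithmic}
\State \textbf{Input:} scores $q$, first level $t_0>0$, ratio $K\ge1$, slack $\eta\in(0,1/4)$
\State Set $h=\eta t_0$, $J=\lceil K/\eta\rceil$ and $z=\eta(\ln d)/J$
\For{$j=1,\dots,J$}
\State Set $D_j=F((j-1)h)-F(jh)$ and $\hat D_j=\max\{0,\,D_j+\Lap(J^2)\}+2z$
\EndFor
\State Set $C=\big(\sum_j\hat D_j\big)/(\ln2-2\eta)$
\State Let $x$ equal $C/t_0$ on $[0,h)$, $\hat D_j/h$ on $[jh,(j+1)h)$ for $1\le j\le J$, and $0$ elsewhere
\State Find a $C$-valid schedule $a_1,\dots,a_r$ for $x$, in multiples of $h$, with $a_r=(J+1)h$
\State Draw independent samples $W_k\sim\EM_{a_k}(q)$
\State \textbf{Output} at $t$: $Y(t)=W_k$, where $A_k\le t<A_{k+1}$
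\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:plan}
Algorithm~\ref{alg:plan} is well defined. For each $t\in[t_0,Kt_0]$, the collection $(Y(s))_{t_0\le s\le t}$ is $(1+\eta)t$-private, and
\[
\Pr\left[\ell(Y(t))>\kappa_\eta\frac{\ln d}{t}\right]\le(J+1)\,d^{-\eta/J^3},
\qquad\text{where }\kappa_\eta=\frac{1+3\eta}{\ln2-2\eta}.
\]
\end{theorem}

\subsection{All Levels}

To cover all levels we restart $\Plan$ from time to time. A restart needs a pause in spending, long enough to make the earlier spending negligible. Since $F$ decreases by at most $\ln d$ in total, every long range of parameters contains a stretch on which it is nearly flat. There one cheap sample is accurate enough to cover the pause. Algorithm~\ref{alg:all} finds these stretches privately.

\begin{algorithm}[h]
\caption{Gradual Selection}\label{alg:all}
\begin{algorithmic}
\State \textbf{Input:} scores $q$, slack $\eta\in(0,1/4)$
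\State Set $R=\eta^{-2}$, $N=\lceil3R\rceil$ and $K=R^{2N}$
\State For each integer $n$, set $G_n=F(R^n)+\Lap(2R^N/\eta)$
\State In each group $\{gN,\dots,gN+N-1\}$, $g\in\mathbb Z$, call the $n$ minimizing $G_n-G_{n+1}$ a \emph{cut}
\State For each cut $n$, independently draw $V_n\sim\EM_{2R^n}(q)$ and $P_n\sim\Plan(q,R^{n+1},K,\eta)$
\For{each requested level $\eps$}
\State Set $t=\eps/(1+10\eta)$, and let $n$ be the largest cut with $R^{n+1/2}\le t$
\State \textbf{Output} $V_n$ if $t<R^{n+1}$, and $P_n(t)$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

Each random object is generated when first needed and then stored. A request touches $O_\eta(1)$ of them and takes $O_\eta(d)$ arithmetic operations. The answer at one level does not depend on which other levels are requested, so the answers can be produced in any order. The appendix proves Theorem~\ref{thm:plan} and shows that Algorithm~\ref{alg:all} satisfies Theorem~\ref{thm:upper} when $\eta$ is small enough.

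\section{Lower Bounds}

All three lower bounds use one family of inputs. Fix \emph{slopes} $s_0\ge\dots\ge s_{m-1}>s_m=0$, and let $S_j=s_0+\dots+s_{j-1}$. For large $d$, let $\delta$ be the largest integer with $\sum_{j=0}^m\lceil e^{\delta S_j}\rceil\le d$. The \emph{staircase} divides the candidates into layers $0,\dots,m$ and gives score $-j\delta$ to layer $j$. Each layer $j<m$ has $n_j=\lceil e^{\delta S_j}\rceil$ candidates, and layer $m$ has the remaining $n_m\ge e^{\delta S_m}$. By the maximality of $\delta$, as $d\to\infty$,
\begin{equation}\label{eq:sizes}
\ln n_j=\delta S_j+O(1)\quad(0\le j\le m),\qquad \ln d=\delta S_m+O(1).
\end{equation}
The \emph{weight} of a tuple of candidates is the sum of $s_j$ over the distinct layers $j$ that it meets.

A mechanism is \emph{symmetric} if relabeling the candidates relabels its output distribution in the same way. Any mechanism can be made symmetric by applying a uniformly random permutation to the input and undoing it on the output. This preserves the privacy of every prefix.

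\begin{lemma}[Additivity]\label{lem:add}
Fix the slopes, an integer $k$ and $\eps>0$. There is $c>0$ such that for all large $d$, every symmetric $\eps$-private mechanism that outputs $k$ candidates satisfies, on the staircase,
\[
\Pr[\text{the output has weight greater than }\eps]\le d^{-c}.
\]
\end{lemma}

Thus a candidate from layer $j$ costs $s_j$, and no correlation between answers allows different layers to share that cost. We apply this first to a staircase modeled on the extremal curve for Lemma~\ref{lem:sched}.

\begin{theorem}[Worst-case accuracy]\label{thm:lower}
Let $\gamma\in(0,1)$, $T=\lceil2/\gamma\rceil$ and $\sigma>0$, and let $\eps_k=\sigma(2T-1)/(2T+1-k)$ for $1\le k\le T$. There is $c>0$ such that for all large $d$, every mechanism that is prefix-private at these levels has an input on which
\[
\Pr\left[\ell(Y_k)\le(1-\gamma)\frac{\log_2d}{\eps_k}\ \text{ for all }k\right]\le d^{-c}.
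\]
\end{theorem}

In particular, some release misses the bound with probability at least $(1-o(1))/T$. With $1+\gamma$ in place of $1-\gamma$, Theorem~\ref{thm:upper} makes the same event hold with probability at least $1-Td^{-\Omega(1)}$. The threshold is therefore $(\log_2d)/\eps$, and levels within a factor of $2$ of each other already force it.

On many inputs the exponential mechanism is much better than its worst-case bound, and one might ask a gradual mechanism to keep this advantage. Call a mechanism \emph{$\rho$-competitive} if, for every $q$ and $k$, the error of $Y_k$ is stochastically no larger than the error of $\EM_{\eps_k/\rho}(q)$.

\begin{theorem}[Accuracy on every input]\label{thm:four}
Doubling is prefix-private and $4$-competitive. For every $0<\rho<4$ there is a finite list of levels at which, for all large $d$, no prefix-private mechanism is $\rho$-competitive.
\end{theorem}

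Ligett et al.~\cite{LNRWW} observed that $2$ is the best ratio for a geometric sequence of independent runs. Theorem~\ref{thm:four} covers all mechanisms, including those with correlated noise and data-dependent schedules. Our last result concerns the strictest requirement, under which every answer has a prescribed distribution.

\begin{theorem}[Exact distributions]\label{thm:exact}
Fix levels $0<\eps_1<\dots<\eps_T$ and $0<\eps<\sum_k\eps_k$. For all large $d$, there is no $\eps$-private mechanism whose output $(Y_1,\dots,Y_T)$ satisfies $Y_k\sim\EM_{\eps_k}(q)$ for all $q$ and $k$. The same holds for report noisy max with Laplace or exponential noise.
\end{theorem}

A lossless release in the sense of~\cite{ARNP} would be $\eps_T$-private, so none exists for these mechanisms, even with two levels. The theorem also shows that the worst case of the bound in Theorem~\ref{thm:expost} cannot be improved as $d\to\infty$.

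\begin{remark}
These results concern pure differential privacy and are asymptotic in $d$. We have not optimized $d_0$, and our value is very large. The constant $1/\ln2$ is for accuracy with high probability, and we do not determine the corresponding constant for expected error.
\end{remark}

\appendix
\section{Missing Details and Proofs}

\subsection{Noise Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:expost}]
Rates add under a minimum of independent exponentials, so $Z_{i,k}$ is exponential with rate $\eps_k$. This gives the distribution of $Y_k$.

Fix neighbors $q,q'$ and an outcome $y=(y_1,\dots,y_k)$. Set $k(i)=0$ for candidates that do not appear in $y$, and let $u_i=q_i-q'_i+\frac12\in[0,1]$. Translate the noise by adding $u_i$ to $E_{i,j}$ for all $i$ and all $j\le k(i)$. The new minima satisfy $Z'_{i,j}\le Z_{i,j}+u_i$, with equality when $j\le k(i)$. Hence, for $j\le k$,
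\[
q'_i+Z'_{i,j}\le q_i+Z_{i,j}+\tfrac12,\qquad\text{with equality when }i=y_j .
\]
Ties have probability zero, so the translation maps the noise values that produce $y$ on $q$ into those that produce $y$ on $q'$. It multiplies their density by $\exp(-\sum_iu_i\eps_{k(i)})\ge e^{-\mathcal E(y)}$. Integrating proves the claim.
\end{proof}

\subsection{The Scheduling Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sched}]
Dividing $x$ by $C$, we may assume $C=1$. All schedules below have entries in $[0,B]$. Suppose that no valid schedule ends in $B$.

\emph{Step 1: a lower bound on $x$.} For $u\ge0$, let $n_0(u)$ be the supremum of the last entries of valid schedules whose other entries sum to at most $u$. This function is nondecreasing and at most $B$, and $n_0(0)>0$ because $x(0)$ is finite. We claim that
\begin{equation}\label{eq:stuck}
0\le a<n_0(u)\quad\Longrightarrow\quad x(a)\,\big(u+a+n_0(u+a)\big)\ge1 .
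\end{equation}
Lowering the last entry preserves validity, so some valid schedule ends in $a$ and has total at most $u+a$. Any $b\in[0,B]$ with $x(a)(u+a+b)\le1$ can be appended to it. If~\eqref{eq:stuck} failed, we could append some $b>n_0(u+a)$ when $n_0(u+a)<B$, and we could append $B$ when $n_0(u+a)=B$. Both are impossible.

Let $n(u)=\lim_{v\downarrow u}n_0(v)$ and $\varphi(u)=u+n(u)$. Both functions are nondecreasing and right-continuous. Let $H=\sup_un(u)\in(0,B]$, and for $0\le a<H$ let $w(a)=\inf\{u\ge0:n(u)>a\}$. Every $u>w(a)$ has $n_0(u)>a$. Letting $u\downarrow w(a)$ in~\eqref{eq:stuck} gives
\begin{equation}\label{eq:xlower}
x(a)\ge\frac1{\varphi(w(a)+a)}\qquad(0\le a<H).
\end{equation}

\emph{Step 2: a deformation.} For $\mu\ge0$ define
\[
y_\mu(a)=\frac1{\varphi(\max\{w(a),\mu\}+a)-\mu},\qquad I(\mu)=\int_0^Hy_\mu(a)\,da .
\]
By~\eqref{eq:xlower}, $I(0)<\ln2$. By monotonicity,
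\begin{equation}\label{eq:yupper}
0<y_\mu(a)\le\frac1{a+n(\mu)}\le\frac1{n(0)} .
\end{equation}
For fixed $\mu_0$, the map $\mu\mapsto y_\mu(a)$ is continuous at $\mu_0$ unless $\varphi$ jumps at $\mu_0+a$, which happens for only countably many $a$. So $I$ is continuous, by dominated convergence. Once $\mu\ge w(a)$ we have $y_\mu(a)=1/(a+n(\mu+a))$. Dominated convergence therefore also gives
\begin{equation}\label{eq:limit}
\lim_{\mu\to\infty}I(\mu)=\int_0^H\frac{da}{a+H}=\ln2 .
\end{equation}

\emph{Step 3: a differential inequality.} Fix $\mu$, and write $\beta=n(\mu)$ and $p(a)=\varphi(\mu+a)-\mu$. Then $p(0)=\beta$ and $p(\beta)\ge2\beta$. Let $0\le s<\beta/2$. For $a<\beta$ we have $w(a)\le\mu$, so $y_{\mu+s}(a)=1/(p(a+s)-s)$. For $\beta\le a<H$, monotonicity of $\varphi$ gives $1/y_{\mu+s}(a)\ge1/y_\mu(a)-s$. Therefore
\[
I(\mu+s)\le\int_s^{\beta+s}\frac{da}{p(a)-s}+\int_\beta^H\frac{da}{1/y_\mu(a)-s},
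\]
with equality at $s=0$. All denominators are at least $\beta/2$, and $p$ is right-continuous, so the right side has a right derivative at $s=0$. Writing $D^+I(\mu)=\limsup_{s\downarrow0}(I(\mu+s)-I(\mu))/s$, we obtain
\begin{equation}\label{eq:dini}
D^+I(\mu)\le\int_0^Hy_\mu^2\,da+\frac1{p(\beta)}-\frac1{p(0)}\le\int_0^Hy_\mu^2\,da-\frac1{2\beta}.
\end{equation}

Let $\psi(y)=y^2-y/(2\beta)$. For $a\ge\beta$, \eqref{eq:yupper} gives $\psi(y_\mu(a))\le0$. For $a<\beta$ it gives $\psi(y_\mu(a))\le\psi(1/(a+\beta))$, because $\psi$ is convex and $\psi(0)=0\le\psi(1/(a+\beta))$. Hence
\[
\int_0^Hy_\mu^2\,da-\frac{I(\mu)}{2\beta}\le\int_0^\beta\left(\frac1{(a+\beta)^2}-\frac1{2\beta(a+\beta)}\right)da=\frac{1-\ln2}{2\beta}.
\]
Together with~\eqref{eq:dini}, this yields
\begin{equation}\label{eq:ode}
D^+I(\mu)\le\frac{I(\mu)-\ln2}{2\,n(\mu)} .
\end{equation}

By~\eqref{eq:limit} there is $\mu_1$ with $I(\mu_1)>I(0)$. Let $\mu_0$ be the largest $\mu\le\mu_1$ with $I(\mu)\le I(0)$. Then $I(\mu_0)=I(0)<\ln2$, and $I>I(\mu_0)$ on $(\mu_0,\mu_1]$. So $D^+I(\mu_0)\ge0$, which contradicts~\eqref{eq:ode}.
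\end{proof}

\subsection{The Mechanisms}

\begin{proof}[Proof of Theorem~\ref{thm:plan}]
For every value of the noise, $C>0$ and
\[
\int_0^\infty x(a)\,da=\eta C+\sum_j\hat D_j=C(\ln2-\eta).
\]
Lemma~\ref{lem:sched} gives a $C$-valid schedule ending in $(J+1)h$. Rounding its entries down to multiples of $h$ leaves each $x(a_k)$ unchanged and does not increase any $A_k$, so the required schedule exists. It can be found by a shortest-path search that computes, for each $j\le J+1$, the least total of a valid schedule ending in $jh$.

Fix $t\in[t_0,Kt_0]$. Since $A_r>Jh\ge t$, there is a unique $k<r$ with $A_k\le t<A_{k+1}$. Validity gives $x(a_k)\le C/A_{k+1}<C/t\le x(0)$, so $a_k\ne0$. Also $a_k\le t\le Jh$. Thus $k\ge1$, and $a_k=jh$ for some $1\le j\le J$ with
\begin{equation}\label{eq:shown}
\hat D_j/h<C/t .
\end{equation}

\emph{Privacy.} By Lemma~\ref{lem:F}, the vector $(D_j)$ has $\ell_1$ sensitivity at most $\sum_{j\le J}(2j-1)h=J^2h$. So $(\hat D_j)$ is $h$-private. For any fixed value of $(\hat D_j)$ the schedule is fixed, and the answers up to $t$ are a function of $W_1,\dots,W_k$. These samples are jointly $A_k$-private, and $A_k\le t$. The total is at most $h+t\le(1+\eta)t$.

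\emph{Accuracy.} Except with probability $Je^{-z/J^2}=Jd^{-\eta/J^3}$, all the Laplace variables are at most $z$ in absolute value. Condition on such values. Then $D_j+z\le\hat D_j\le D_j+3z$ for all $j$. Since $\sum_jD_j\le\ln d$, we get $C\le\kappa_\eta\ln d$. Apply Lemma~\ref{lem:F} with $a=a_k=jh$ and $a'=(j-1)h$. Except with probability $e^{-z}\le d^{-\eta/J^3}$, the error of $W_k$ is at most $(D_j+z)/h\le\hat D_j/h$. Now~\eqref{eq:shown} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\eta\in(0,1/4)$ with $(1+10\eta)\kappa_\eta\le(1+\gamma)/\ln2$, and run Algorithm~\ref{alg:all}. Consecutive cuts differ by less than $2N$, so $P_n$ is only queried within its range $[R^{n+1},KR^{n+1}]$. Note that $R^{-1/2}=\eta$, and that a sum of distinct integer powers of $R$ is at most twice its largest term.

\emph{Privacy.} Consider the answers at levels $\eps_1,\dots,\eps_k$, and let $t=\eps_k/(1+10\eta)$. Only finitely many cuts can affect them, all in groups with $R^{gN}\le t$. These cuts are determined by values $G_n$ with $R^n\le R^Nt$. The corresponding values $F(R^n)$ have total sensitivity at most $2R^Nt$, so releasing these $G_n$ is $\eta t$-private. Fix their values. The answers then use three kinds of independent objects.
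\begin{itemize}
\item Samples $V_n$ with $R^{n+1/2}\le t$. Their parameters sum to at most $4\eta t$.
\item The last copy of $\Plan$ that is used. It costs at most $(1+\eta)t$, by Theorem~\ref{thm:plan}.
\item Earlier copies $P_n$. Each is used only below $R^{n'+1/2}$, where $n'$ is the cut after $n$. These $n'$ are distinct and satisfy $R^{n'+1}\le t$. The total cost is at most $(1+\eta)\cdot2\eta t\le4\eta t$.
\end{itemize}
By composition, the prefix is private with parameter $(1+10\eta)t=\eps_k$.

\emph{Accuracy.} We bound the probability that $\ell(Y_k)>\kappa_\eta(\ln d)/t$. Conditioned on cuts for which $Y_k$ comes from a copy of $\Plan$, this probability is at most $(J+1)d^{-\eta/J^3}$.

Otherwise $Y_k=V_n$ with $n=\lfloor\log_Rt\rfloor$, so the group containing $n$ is determined by $t$. Except with probability $(N+1)d^{-\eta/(8NR^N)}$, the $N+1$ Laplace variables used by this group are at most $(\ln d)/(4N)$ in absolute value. Some $j$ in the group has $F(R^j)-F(R^{j+1})\le(\ln d)/N$. If $n$ is the cut, it follows that
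\[
F(R^n)-F(2R^n)\le F(R^n)-F(R^{n+1})\le\frac{2\ln d}N .
\]
Apply Lemma~\ref{lem:F} with $a=2R^n$, $a'=R^n$ and $z=(\ln d)/N$. Except with probability $d^{-1/N}$,
\[
\ell(V_n)\le\frac{3\ln d}{NR^n}\le\frac{\ln d}{R^{n+1}}<\kappa_\eta\frac{\ln d}t .
\]
The numbers $R$, $N$ and $J$ depend only on $\gamma$. So the failure probabilities sum to at most $d^{-c}$ for some $c=c(\gamma)>0$ and all $d\ge d_0(\gamma)$. Finally, $\kappa_\eta(\ln d)/t\le(1+\gamma)(\log_2d)/\eps_k$ by the choice of $\eta$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
Let $q$ be the staircase and $(Y_1,\dots,Y_k)$ the output. If its weight exceeds $\eps$, there are a set $L\subseteq\{0,\dots,m-1\}$ with $\sum_{j\in L}s_j>\eps$ and positions $(p_j)_{j\in L}$ such that $Y_{p_j}$ lies in layer $j$ for every $j\in L$. There are at most $(k+1)^m$ such choices. Fix one, and fix a candidate $i_j$ in each layer $j\in L$.

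Obtain $q'$ from $q$ by lowering the score of every $i_j$ by $\delta/2$ and raising all other scores by $\delta/2$. Up to a common shift, this moves each $i_j$ to layer $j+1$. That layer gains $i_j$ and loses at most one candidate, so it still has at least $n_{j+1}$ members. The $i_j$ lie in distinct layers of $q'$. Their tuple therefore has at least $\prod_{j\in L}n_{j+1}$ images under the permutations that preserve $q'$. By symmetry, these are equally likely values of $(Y_{p_j})_{j\in L}$ on input $q'$. Since $\|q-q'\|_\infty=\delta/2$,
\[
\Pr_q[Y_{p_j}=i_j\ \forall j\in L]\le e^{\eps\delta}\Pr_{q'}[Y_{p_j}=i_j\ \forall j\in L]\le\frac{e^{\eps\delta}}{\prod_{j\in L}n_{j+1}} .
\]
Sum over the $\prod_{j\in L}n_j$ choices of candidates and use $n_j/n_{j+1}\le2e^{-\delta s_j}$. The result is at most $2^m\exp\big(-\delta(\sum_{j\in L}s_j-\eps)\big)$. By~\eqref{eq:sizes} this is $d^{-\Omega(1)}$, and a union bound finishes the proof.
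\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $m=2T$, with $s_j=\sigma$ for $j\le T$ and $s_j=\sigma(2T/j-1)$ for $T\le j\le2T$. Then
\[
S_m=2T\sigma\sum_{j=T}^{2T-1}\frac1j\le\sigma(2T\ln2+1).
\]
By~\eqref{eq:sizes}, $\log_2d\le\sigma\delta(2T+2)$ for large $d$. It suffices to prove the bound for the symmetrized mechanism on this staircase, since its success probability is an average of those of the original mechanism on permuted inputs.

Index the releases by $j=2T+1-k$, which runs from $2T$ down to $T+1$. Release $j$ has level $\sigma(2T-1)/j$. Suppose that all releases meet the error bound. Since $\gamma T\ge2$, release $j$ has error at most
\[
(1-\gamma)\frac{2T+2}{2T-1}\,j\delta<j\delta,
\]
so its layer is at most $j-1$. In particular, the layer of the last release is at most $T$.

Consider the earliest release whose layer is at most $T$, and let $j$ be its index. That layer has slope $\sigma$. If $j=2T$, this alone exceeds the level $\sigma(2T-1)/(2T)$. If $j<2T$, the preceding release lies in a layer $j'$ with $T<j'\le j$, whose slope is at least $\sigma(2T/j-1)$. The prefix ending at release $j$ then has weight at least $2T\sigma/j$, which again exceeds its level. By Lemma~\ref{lem:add} and a union bound over the $T$ prefixes, this has probability $d^{-\Omega(1)}$.
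\end{proof}

The remaining proofs use the following description of a single release on the staircase.

\begin{lemma}\label{lem:land}
Fix the slopes and a parameter $a>0$ that is not a slope. With probability $1-o(1)$, report noisy max at level $a$, with Gumbel, Laplace or exponential noise, returns a candidate from the first layer $j$ with $s_j<a$.
\end{lemma}

\begin{proof}
Each of these distributions has upper tail $\Theta(e^{-z})$. So the maximum of $n$ independent copies, minus $\ln n$, is bounded in probability uniformly in $n$. By~\eqref{eq:sizes}, the maximum of $aq_i+Z_i$ over layer $j$ is $\delta(S_j-aj)$ plus a term that is bounded in probability. The sequence $S_j-aj$ has nonzero, nonincreasing increments $s_j-a$, so its unique maximizer is the stated layer. The claim follows because $\delta\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
For $a>a'$, the likelihood ratio of $\EM_a$ to $\EM_{a'}$ is a decreasing function of the error. The error is therefore stochastically nonincreasing in the parameter, and doubling is $4$-competitive.

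Let $\rho<4$, and choose $\lambda>1$ with $\rho'=\rho\lambda^2<4$. For an integer $m$ to be fixed below, take slopes $s_{m-k}=\lambda^k$ and levels $\eps_k=\rho\lambda^{k+1/2}$ for $1\le k\le m$. Suppose that a prefix-private $\rho$-competitive mechanism exists. Symmetrization preserves both properties. By Lemma~\ref{lem:land} and competitiveness, with probability $1-o(1)$ every $Y_k$ lies in a layer of slope at least $\lambda^k$. By Lemma~\ref{lem:add}, with probability $1-o(1)$ every prefix has weight at most its level. For large $d$, fix an outcome with both properties.

The rest is the classical lower bound for online bidding (see~\cite{CKNY}). Let $b_1<\dots<b_r=\lambda^m$ be the successive record values among the slopes of $Y_1,\dots,Y_m$. Let $B_0=0$ and $B_i=b_1+\dots+b_i$. Then $B_1\le\eps_1<4$. If $i<r$ and $b_i=\lambda^k$, the next record occurs among the first $k+1$ releases. Hence
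\[
B_{i+1}\le\eps_{k+1}\le\rho'b_i=\rho'(B_i-B_{i-1}).
\]
The ratios $u_i=B_{i+1}/B_i$ therefore satisfy $u_1\le\rho'$ and $u_i\le\rho'(1-1/u_{i-1})\le(\rho'/4)u_{i-1}$. So $1<u_i\le4(\rho'/4)^i$ for all $i<r$. This bounds $r$ by a number $r_0$ that depends only on $\rho'$, and it gives $\lambda^m\le B_r\le4^{r_0}$. Choosing $m$ with $\lambda^m>4^{r_0}$ yields a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\eps_0=0$ and $m=T$. Choose slopes $s_{T-k}\in(\eps_{k-1},\eps_k)$, $1\le k\le T$, whose sum exceeds $\eps$. Suppose that the mechanism exists. Symmetrization preserves its privacy and its marginal distributions. By Lemma~\ref{lem:land} and a union bound, with probability $1-o(1)$ each $Y_k$ lies in layer $T-k$. The output then has weight greater than $\eps$, which contradicts Lemma~\ref{lem:add} for large $d$.
\end{proof}

\end{document}
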